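\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage[font=small]{caption}
\usepackage[square]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\tend}{T_{\mathit{end}}}

\title{A Short NP-Hardness Proof for\\ Multi-Agent Path Finding with Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Multi-Agent Path Finding with Deadlines (MAPF-DL), which asks for collision-free paths that bring as many agents as possible to their goal vertices by a common deadline. Ma et al.\ showed in 2018 that this problem is NP-hard, even for deadline three. We first give a simpler proof of their theorem. Our reduction consists of one 4-cycle per variable and one agent per clause of a Boolean formula, and its analysis needs no case distinctions. We then show that the same reduction applies when unsuccessful agents remain in the graph and that, combined with a known result on MAX-3SAT, it rules out a polynomial-time approximation scheme unless P${}={}$NP.
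\end{abstract}

\section{Introduction}

Teams of robots, such as those in automated warehouses \citep{kiva}, often have only a limited amount of time to reach their destinations. Multi-Agent Path Finding (MAPF) models their motion on a graph. \citet{MaIJCAI18,MaAAMAS18} introduced the variant with a deadline, MAPF-DL, in which one maximizes the number of agents that arrive on time. Their main complexity result (their Theorem~1) is that this maximization is NP-hard.

They outline a reduction from a bounded-occurrence version of satisfiability \citep{Tovey84} that follows an earlier reduction for MAPF \citep{MaAAAI16}. That reduction, like the one of \citet{YuLaValle13}, uses one kind of agent to choose truth values and another kind to test the clauses. Hardness is also known for planar graphs \citep{Yu16,Fioravantes24}, grids \citep{Geft23}, and trees \citep{Fioravantes24,Geft26}, by constructions tailored to these graph classes. \citet{TanGrastien25} study the inapproximability of MAPF objectives, including the number of agents that reach their goals.

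We give a reduction in which each agent represents a clause, each of its paths represents a literal of that clause, and two paths collide iff their literals are complementary. The deadline is still three, and the only fact that the NP-hardness proof assumes is the NP-hardness of 3-SAT.

The reduction combines two existing ideas. \citet{Geft23}, building on \citet{Yu16}, also uses clause agents only and keeps their choices consistent through head-on collisions in long corridors. We use instead an even cycle whose two perfect matchings stand for the two truth values. This is a classical device, familiar from the hardness proof for three-dimensional matching \citep{GareyJohnson79}. The closest results outside of MAPF concern matchings in edge-colored graphs \citep{Itai78,Monnot05}, where finding a largest matching with distinct colors is hard even on disjoint 4-cycles \citep{LePfender14}. Our contribution is the observation that such cycles, wired directly to the start and goal vertices, already form a hard MAPF-DL instance.

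\section{Multi-Agent Path Finding with Deadlines}

In this section, we recall the model of \citet{MaIJCAI18} and state the theorem.

\subsubsection*{Problem Definition}

An instance consists of a finite undirected graph $G=(V,E)$, a \emph{deadline} $\tend$, and agents $a_1,\dots,a_M$, where $a_i$ has a start vertex $s_i$ and a goal vertex $g_i$ at distance at most $\tend$ from each other. A \emph{path} for $a_i$ is a sequence of vertices $\langle l_i(0),\dots,l_i(\tend)\rangle$ from $s_i$ to $g_i$ in which consecutive vertices are equal or adjacent. Paths for two different agents $a_i$ and $a_j$ have a \emph{vertex collision} iff $l_i(t)=l_j(t)$ for some $t$. They have an \emph{edge collision} iff $l_i(t)=l_j(t+1)$ and $l_j(t)=l_i(t+1)$ for some $t$.

A \emph{solution} selects some agents, called \emph{successful}, and gives them paths without collisions. The other agents are removed at time step zero, and their number is the \emph{cost} of the solution.

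\subsubsection*{Intractability}

\begin{thm}\label{thm:main}
Finding a MAPF-DL solution with as many successful agents as possible is NP-hard. Deciding whether a zero-cost solution exists is NP-hard already if $\tend=3$, all start and goal vertices are distinct, and $G$ is bipartite with maximum degree at most four.
\end{thm}

The first sentence is Theorem~1 of \citet{MaIJCAI18}. The second sentence includes the stronger property that they state for their reduction, namely hardness of the zero-cost question for deadline three.

\section{The 4-Cycle Reduction}

In this section, we describe the formulas that we reduce from, construct the MAPF-DL instance, and prove Theorem~\ref{thm:main}.

\subsection{Sparse Formulas}

We call a formula in conjunctive normal form \emph{sparse} iff (1)~every literal occurs in at most two clauses and (2)~every clause consists of one to three literals, on different variables. The ${\le}3,{=}3$-SAT formulas from which \citet{MaIJCAI18} reduce are sparse, since each of their variables has three occurrences, in different clauses and not all of the same sign. The following lemma thus asks for no more than their proof does. We include the standard argument for completeness.

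\begin{lem}[\citealp{Tovey84}]\label{lem:sparse}
Deciding whether a sparse formula is satisfiable is NP-hard.
\end{lem}

\begin{proof}
Satisfiability is NP-hard for formulas with one to three literals per clause \citep{Cook71,Karp72}. For each variable $x$ with $k\ge2$ occurrences, give these occurrences their own new variables $x_1,\dots,x_k$ and add the clauses $(\neg x_1\vee x_2),\dots,(\neg x_{k-1}\vee x_k),(\neg x_k\vee x_1)$. The added clauses hold iff $x_1=\dots=x_k$, so satisfiability is unchanged. No clause now repeats a variable, and each literal occurs in at most one original clause and at most one added clause.
\end{proof}

\subsection{Construction}

Given a sparse formula with clauses $C_1,\dots,C_M$, we set $\tend=3$ and proceed as follows.

\begin{enumerate}
\item For each variable $x$, create a 4-cycle $u_x,v_x,u'_x,v'_x$ and label its edges, in this order, with $x,\neg x,x,\neg x$. Every cycle edge joins a $u$-vertex and a $v$-vertex, and
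\begin{equation}\label{eq:key}
\text{two different cycle edges share a vertex iff their labels are complementary.}\tag{$*$}
\end{equation}
\item For each clause $C_i$, create an agent $a_i$ with new vertices $s_i$ and $g_i$. For each literal of $C_i$, \emph{reserve} for $a_i$ a not yet reserved cycle edge $(u,v)$ with that label, and add the edges $(s_i,u)$ and $(v,g_i)$.
\end{enumerate}

Each literal labels two edges, so there are enough edges to reserve by Condition~(1). Each agent has at most one reserved edge per cycle by Condition~(2). Figure~\ref{fig:example} shows an example.

\begin{figure}[t]
\centering
\begin{tikzpicture}[every node/.style={circle,draw,fill=white,inner sep=0pt,minimum size=6.5mm,font=\small}]
\node (s1) at (0,2.8) {$s_1$};
\node (s2) at (0,1.4) {$s_2$};
\node (s3) at (0,0) {$s_3$};
\node (ux) at (2.6,3) {$u_x$};
\node (uxp) at (2.6,2) {$u'_x$};
\node (uy) at (2.6,0.8) {$u_y$};
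\node (uyp) at (2.6,-0.2) {$u'_y$};
\node (vx) at (5.2,3) {$v_x$};
\node (vxp) at (5.2,2) {$v'_x$};
\node (vy) at (5.2,0.8) {$v_y$};
\node (vyp) at (5.2,-0.2) {$v'_y$};
\node (g1) at (7.8,2.8) {$g_1$};
\node (g2) at (7.8,1.4) {$g_2$};
\node (g3) at (7.8,0) {$g_3$};
\draw[very thick] (ux)--(vx) (uxp)--(vxp) (uy)--(vy) (uyp)--(vyp);
\draw[very thick,dashed] (uxp)--(vx) (ux)--(vxp) (uyp)--(vy) (uy)--(vyp);
\draw[gray] (s1)--(ux) (s1)--(uy) (s2)--(uxp) (s3)--(uxp) (s3)--(uyp);
\draw[gray] (vx)--(g1) (vy)--(g1) (vx)--(g2) (vxp)--(g3) (vy)--(g3);
\end{tikzpicture}
\caption{The instance for the unsatisfiable formula $(x\vee y)\wedge(\neg x)\wedge(x\vee\neg y)$. Cycle edges are thick, and those with negated labels are dashed. If $a_2$ is successful, it traverses $(u'_x,v_x)$. This leaves only the cycle of $y$ to $a_1$ and $a_3$, where both would occupy $v_y$ at time step two.}
\label{fig:example}
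\end{figure}

\subsubsection*{Theoretical Analysis}

We first determine the paths of a single agent and then the sets of agents that can be successful together.

\begin{lem}\label{lem:paths}
The paths for $a_i$ are exactly the sequences $\langle s_i,u,v,g_i\rangle$ where $(u,v)$ is reserved for $a_i$.
\end{lem}

\begin{proof}
These sequences are paths by construction. For the converse, let the start vertices, $u$-vertices, $v$-vertices, and goal vertices form layers $0$, $1$, $2$, and $3$. Edges join consecutive layers only, so a path must advance by one layer in each of its three time steps and has the form $\langle s_i,u,v,g_i\rangle$. The vertices $u$ and $v$ are adjacent and thus lie on the same cycle. Each of them is an end of an edge reserved for $a_i$, being adjacent to $s_i$ or $g_i$. The cycle contains only one such edge, which is therefore $(u,v)$.
\end{proof}

\begin{lem}\label{lem:sets}
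A set of agents is the set of successful agents of some solution iff some truth assignment satisfies all of their clauses.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:paths}, choosing a path for $a_i$ amounts to choosing a literal of $C_i$, namely the label of the cycle edge on the path. Every path is in layer $t$ at time step $t$. Hence there are no edge collisions, and two agents have a vertex collision iff their cycle edges share a vertex. These edges are different because no edge is reserved twice. By~\eqref{eq:key}, two agents thus collide iff they choose complementary literals.

Given a solution, we can therefore make all chosen literals true, which satisfies the clauses of all successful agents. Given an assignment that satisfies the clauses of a set of agents, we let each of these agents choose a true literal. No two true literals are complementary, so the paths form a solution.
\end{proof}

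\begin{proof}[Proof of Theorem~\ref{thm:main}]
The instance is built in polynomial time. By Lemma~\ref{lem:sets}, it has a zero-cost solution iff the formula is satisfiable, which is NP-hard to decide by Lemma~\ref{lem:sparse}. An optimal solution answers this question. The even and odd layers form a bipartition of $G$. Start and goal vertices have degree at most three. A cycle vertex has degree at most four, since each of its two cycle edges contributes at most one further edge.
\end{proof}

\subsection{Other Versions of the Theorem}

\citet{MaIJCAI18} remark that their hardness result does not rely on the removal of the unsuccessful agents. Our proof has this property as well.

\begin{cor}
Lemma~\ref{lem:sets} and Theorem~\ref{thm:main} also hold if the unsuccessful agents remain in the graph and must avoid collisions, whether they have to wait at their start vertices or are allowed to move.
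\end{cor}

\begin{proof}
We obtained the assignment from the paths of the successful agents alone. In the other direction, let the unsuccessful agents wait at their start vertices. They obstruct nobody because no successful agent is in layer $0$ after time step zero.
\end{proof}

Lemma~\ref{lem:sets} also shows that the maximum number of successful agents \emph{equals} the maximum number of simultaneously satisfiable clauses, so hardness of approximation carries over.

\begin{cor}
There is a constant $\varepsilon>0$ such that it is NP-hard to find a MAPF-DL solution with at least $1-\varepsilon$ times the maximum number of successful agents, even under the restrictions of Theorem~\ref{thm:main}.
\end{cor}

\begin{proof}
\citet{Berman03} show that, for some $\varepsilon>0$, it is NP-hard to satisfy at least $1-\varepsilon$ times the maximum number of clauses of a formula in which every clause has exactly three literals and every literal occurs exactly twice. Dropping any repeated literals within a clause and any tautological clauses leaves a sparse formula. An assignment with ratio at least $1-\varepsilon$ for it has ratio at least $1-\varepsilon$ for the original formula. The proof of Lemma~\ref{lem:sets} obtains such an assignment in polynomial time from a MAPF-DL solution with ratio at least $1-\varepsilon$.
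\end{proof}

\section{Comparison with Earlier Reductions}

Table~\ref{tab:comparison} lists reductions from satisfiability that show the hardness of deciding whether all agents can arrive by a given time.

\begin{table}[h]
\centering
\small
\begin{tabular}{llll}
\toprule
reduction & formulas & agents & deadline\\
\midrule
\citet{YuLaValle13} & 3-SAT & $M+N$ & grows with the formula\\
\citet{MaAAAI16} & ${\le}3,{=}3$-SAT & $M+2N$ & 3\\
\citet{Geft23} & monotone planar 3-SAT & $M$ & grows with the formula\\
\citet[Theorem~3]{Fioravantes24} & planar 3-SAT & $4M+L$ & 3\\
this paper & sparse (includes ${\le}3,{=}3$-SAT) & $M$ & 3\\
\bottomrule
\end{tabular}
\caption{Reductions for a formula with $N$ variables, $M$ clauses, and $L$ occurrences of literals.}
\label{tab:comparison}
\end{table}

\noindent\textbf{General graphs.}
The reduction of \citet{MaAAAI16} creates two agents per variable, each with a private and a shared route. It lays out the route of a clause agent differently for the first and the second occurrence of a literal, so that the two routes meet the private route at different time steps. Our reduction has no variable agents and treats all occurrences alike. Its graph has only $4N+2M$ vertices, and Property~\eqref{eq:key} accounts for all collisions.

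\medskip
\noindent\textbf{Restricted graphs.}
The other two reductions are more involved but establish properties that ours does not. \citet{Geft23} needs a planar embedding of the formula and corridor lengths that control the timing of the agents, and obtains hardness on grids. \citet{Fioravantes24} need gadgets with several agents, and obtain hardness on planar graphs and, with a modification, for deadline two.

\section{Conclusions and Future Work}

We reproved the NP-hardness of MAPF-DL for deadline three with one 4-cycle per variable and one agent per clause. The sets of agents that can be successful together correspond exactly to the satisfiable sets of clauses, which also yields hardness of approximation. We suggest two directions for future work: (1) find an equally short proof for grids; and (2) determine the best achievable approximation ratio for each fixed deadline.

{\small
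\begin{thebibliography}{99}

\bibitem[Berman et al.(2003)]{Berman03}
P.~Berman, M.~Karpinski, and A.~D. Scott. Approximation hardness of short symmetric instances of MAX-3SAT. \emph{Electronic Colloquium on Computational Complexity}, TR03-049, 2003.

\bibitem[Cook(1971)]{Cook71}
S.~A. Cook. The complexity of theorem-proving procedures. In \emph{STOC}, pages 151--158, 1971.

\bibitem[Fioravantes et al.(2024)]{Fioravantes24}
F.~Fioravantes, D.~Knop, J.~M. K\v{r}i\v{s}\v{t}an, N.~Melissinos, and M.~Opler. Exact algorithms and lowerbounds for multiagent pathfinding: Power of treelike topology. In \emph{AAAI}, 2024. Full version: arXiv:2312.09646.

\bibitem[Garey and Johnson(1979)]{GareyJohnson79}
M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}. Freeman, 1979.

\bibitem[Geft(2023)]{Geft23}
T.~Geft. Fine-grained complexity analysis of multi-agent path finding on 2D grids. In \emph{SoCS}, 2023. arXiv:2305.16303.

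\bibitem[Geft(2026)]{Geft26}
T.~Geft. Hardness of multi-agent path finding on trees: A unified approach. In \emph{ESA}, 2026. arXiv:2606.06686.

\bibitem[Itai et al.(1978)]{Itai78}
A.~Itai, M.~Rodeh, and S.~L. Tanimoto. Some matching problems for bipartite graphs. \emph{Journal of the ACM}, 25:517--525, 1978.

\bibitem[Karp(1972)]{Karp72}
R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem[Le and Pfender(2014)]{LePfender14}
V.~B. Le and F.~Pfender. Complexity results for rainbow matchings. \emph{Theoretical Computer Science}, 524:27--33, 2014. arXiv:1312.7253.

\bibitem[Ma et al.(2016)]{MaAAAI16}
H.~Ma, C.~Tovey, G.~Sharon, T.~K.~S. Kumar, and S.~Koenig. Multi-agent path finding with payload transfers and the package-exchange robot-routing problem. In \emph{AAAI}, pages 3166--3173, 2016.

\bibitem[Ma et al.(2018a)]{MaIJCAI18}
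H.~Ma, G.~Wagner, A.~Felner, J.~Li, T.~K.~S. Kumar, and S.~Koenig. Multi-agent path finding with deadlines. In \emph{IJCAI}, 2018. arXiv:1806.04216.

\bibitem[Ma et al.(2018b)]{MaAAMAS18}
H.~Ma, G.~Wagner, A.~Felner, J.~Li, T.~K.~S. Kumar, and S.~Koenig. Multi-agent path finding with deadlines: Preliminary results. In \emph{AAMAS}, 2018. arXiv:1805.04961.

\bibitem[Monnot(2005)]{Monnot05}
J.~Monnot. The labeled perfect matching in bipartite graphs. \emph{Information Processing Letters}, 96:81--88, 2005.

\bibitem[Tan and Grastien(2025)]{TanGrastien25}
X.~Tan and A.~Grastien. Inapproximability of optimal multi-agent pathfinding problems. In \emph{AAAI}, 2025.

\bibitem[Tovey(1984)]{Tovey84}
C.~A. Tovey. A simplified NP-complete satisfiability problem. \emph{Discrete Applied Mathematics}, 8(1), 1984.

\bibitem[Wurman et al.(2008)]{kiva}
P.~R. Wurman, R.~D'Andrea, and M.~Mountz. Coordinating hundreds of cooperative, autonomous vehicles in warehouses. \emph{AI Magazine}, 29(1):9--20, 2008.

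\bibitem[Yu(2016)]{Yu16}
J.~Yu. Intractability of optimal multirobot path planning on planar graphs. \emph{IEEE Robotics and Automation Letters}, 1(1):33--40, 2016. arXiv:1504.02072.

\bibitem[Yu and LaValle(2013)]{YuLaValle13}
J.~Yu and S.~M. LaValle. Structure and intractability of optimal multi-robot path planning on graphs. In \emph{AAAI}, 2013.

\end{thebibliography}
}

\end{document}
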